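# A Classification of the Uniform Stability Rates of Nesterov Accelerated Gradient on a Fixed Smooth Strongly Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rates at which the uniform stability of stochastic Nesterov Accelerated Gradient (NAG) can decay when one smooth, strongly convex loss is held fixed and the sample size $n$ grows. Contraction arguments give the rate $1/n$, whereas Li and Daescu report a square-root law. We show that for every condition number $\kappa>6+4\sqrt2$, a nonincreasing sequence $e_n$ is the exact order of the uniform stability of some fixed loss if and only if $ne_n$ is nondecreasing up to a constant. The loss can be taken to be $C^\infty$, in dimension six, with three possible data points. Our upper and lower bounds match for every sample size and every number of iterations. In particular, the square-root law is attained, and so are $(\log n)/n$, $1/\log n$ and $n^{-s}$ for every $s\in[0,1]$. The proof uses momentum to run a smooth timer, which makes the effect of one example reappear on a prescribed schedule. A quadratic Lyapunov certificate shows that the threshold $6+4\sqrt2$ is sharp.

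## 1 Introduction

One way to rule out overfitting is to show that the output of an optimizer depends little on any one training example. In empirical risk minimization, the optimizer is applied to

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f(w,S_i)$$

for a dataset $S=(S_1,\dots,S_n)$. Uniform stability measures the effect of replacing one entry of $S$. For smooth, strongly convex losses this effect is $O(1/n)$, both for the exact minimizer (Bousquet and Elisseeff, 2002) and for stochastic gradient descent (Hardt, Recht and Singer, 2016).

Li and Daescu (2026) report different behavior for $T$ steps of stochastic NAG. They state a bound proportional to $n^{-1/2}\sqrt{1-(1-\rho)^T}$ for some $\rho>0$. In their experiments on one fixed loss, the effect grows like $\sqrt T$ and decays like $n^{-1/2}$. This suggests a question that worst-case bounds over a class of losses do not address.

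> Fix a loss and let $n$ and $T$ grow. Can $n^{-1/2}$ be the true order of the uniform stability of NAG? Which rates can?

We show that above a sharp condition number, every decay rate occurs unless it is excluded by the triangle inequality (Theorem 11 and Corollary 12). Below that condition number, the rate is always $O(1/n)$ (Theorem 13).

### 1.1 Convexity Properties

**Definition 1 (Strong Convexity and Smoothness).** A differentiable function $g$ is *$\gamma$-strongly convex* if $g-\frac\gamma2\|\cdot\|^2$ is convex. It is *$\beta$-smooth* if $\nabla g$ is $\beta$-Lipschitz.

Fix $0<\gamma<\beta$, and put $\kappa=\beta/\gamma$ and $a=1-1/\kappa$. A function $g$ has both properties exactly when $\phi=\frac12\|\cdot\|^2-g/\beta$ is convex and $a$-smooth. Such a $\phi$ has a co-coercive gradient (Baillon and Haddad, 1977):

$$\|\nabla\phi(w)-\nabla\phi(w')\|^2\le a\langle\nabla\phi(w)-\nabla\phi(w'),\,w-w'\rangle. \tag{1}$$

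### 1.2 Nesterov Accelerated Gradient

We use the method of Nesterov (1983) with the standard constant parameters, as Li and Daescu do. Let $\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\phi(w,z)=\frac12\|w\|^2-f(w,z)/\beta$. Starting from $w_0=v_0=v_{-1}=0$, NAG processes examples $z_1,z_2,\dots$ by

$$v_t=w_{t-1}-\tfrac1\beta\nabla f(w_{t-1},z_t)=\nabla\phi(w_{t-1},z_t),\qquad w_t=(1+\theta)v_t-\theta v_{t-1}. \tag{2}$$

On a dataset $S$ we take $z_t=S_{i_t}$, where the indices $i_t$ are independent and uniform. Throughout,

$$r=1-\frac1{\sqrt\kappa},\qquad \lambda=\sqrt2\,r,\qquad \kappa_*=6+4\sqrt2\approx11.66 .$$

Then $\lambda>1$ exactly when $\kappa>\kappa_*$, and

$$a(1+\theta)=2r,\qquad a\theta=r^2. \tag{3}$$

A strongly convex function cannot have bounded gradients on all of $\mathbb R^d$. We therefore impose the usual gradient bound on the region that the algorithm visits.

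**Definition 2 (Loss).** A *loss* is a function $f:\mathbb R^d\times Z\to\mathbb R$, with $Z$ finite, such that each $f(\cdot,z)$ is $\gamma$-strongly convex and $\beta$-smooth, and one ball contains the iterates (2) for all sequences of examples. We write $G$ for a bound on $\|\nabla f\|$ over that ball.

### 1.3 Algorithmic (Uniform) Stability

**Definition 3 (Uniform Stability).** Let $S,S'\in Z^n$ differ in at most one entry. Let $w_t,w_t'$ be the corresponding runs of NAG with the same indices. Set

$$\epsilon(n,T)=\max_{S,S',z}\mathbb E\,|f(w_T,z)-f(w_T',z)|,\qquad \bar\epsilon(n,T)=\max_{S,S',z}\big|\mathbb E[f(w_T,z)-f(w_T',z)]\big|,$$

and $\epsilon(n)=\sup_T\epsilon(n,T)$.

The first quantity is the one defined by Li and Daescu, and the second is that of Hardt, Recht and Singer. We prove upper bounds for $\epsilon$ and lower bounds for $\bar\epsilon\le\epsilon$, so the results hold under either definition.

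### 1.4 Stability Rates

Hardt, Recht and Singer (2016) obtain $O(1/n)$ from the fact that a gradient step on a shared example contracts the distance between the two runs. Chen, Jin and Yu (2018) obtain the same dependence on $n$ for full-batch NAG on quadratics. For stochastic momentum methods under step size restrictions, Lei, Wang and Yuan (2026) prove on-average stability bounds, and Wu (2026) proves geometric contraction of coupled runs.

In the other direction, Assran and Rabbat (2020) show that switching between the curvatures of different examples can make NAG diverge. The closest work to ours is that of Attia and Koren (2021). They prove that full-batch NAG on convex losses can lose stability exponentially fast, by placing a destabilizing sequence of Hessians along its trajectory. Their loss depends on $n$. To our knowledge, no earlier result identifies a rate strictly between $1/n$ and a constant for NAG on a fixed smooth, strongly convex loss.

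We describe rates as follows.

**Definition 4 (Profile).** A *profile* is a nondecreasing function $\psi:\{1,2,\dots\}\to[1,\infty)$ such that $\psi(1)=1$ and $\psi(m)/m$ is nonincreasing.

For each profile we construct a loss on which one draw of an outlier has total effect of order $\psi(m)$ over the next $m$ steps. The construction has three parts.

1. A *timer* is a smooth planar map whose orbit returns to unit size about $\psi(m)$ times in $m$ steps. NAG cannot run such a map exactly, because it converges during long repetitions of one example. The timer keeps its state in the ratio of its two coordinates, so that this contraction only delays it.
2. A *register* runs the timer inside NAG. It uses the fact that momentum amplifies a vector by $\lambda$ per step when the Hessian turns by $45^\circ$ per step.
3. A *record* is a coordinate that stores the most recent examples. It makes the required sequence of Hessians a function of position.

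The use of varying Hessians, including steps of maximal curvature, follows Attia and Koren. Storing a counter in a real coordinate is a familiar device (Moore, 1990). Bursts separated by long stays near an invariant subspace are known as on-off intermittency (Platt, Spiegel and Tresser, 1993; Gharaei and Homburg, 2016).

## 2 Direct Construction of the Loss Function

In Sections 2 and 3 we fix $\kappa>\kappa_*$ and a profile $\psi$. Unless stated otherwise, constants depend only on $\gamma$ and $\beta$.

### 2.1 The Timer

We first choose the waiting times between returns. Let $m_i=\min\{m:\psi(m)\ge i\}$, and let $D_i\in\{1,2,4,\dots\}$ be the least power of two that is at least $m_i/\psi(m_i)$. If $\psi$ never reaches $i$, set $m_i=D_i=\infty$, with the convention $r^\infty=0$. The sequence $D_i$ is nondecreasing. Put $\Sigma_i=D_1+\dots+D_i$ and $\Sigma_0=0$.

Since $\psi(m+1)\le\psi(m)+1$, we have $i\le\psi(m_i)\le2i$ whenever $m_i$ is finite. Thus $m_i/(2i)\le D_i\le2m_i/i$, which gives $\Sigma_i\le2m_i$ and $\Sigma_{3i}\ge m_i$. For $i=\lfloor\psi(m)\rfloor$ we have $m_i\le m<m_{i+1}$. Therefore

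$$\Sigma_{\lfloor\psi(m)\rfloor}\le2m,\qquad\text{and}\qquad \Sigma_i>m\ \text{ for all } i\ge6\psi(m). \tag{4}$$

**Lemma 5 (Timer Map).** *There are numbers $x_i\in[0,2]$ and an odd, compactly supported $C^\infty$ map $\Phi:\mathbb R^2\to\mathbb R^2$ such that*

$$\Phi(A)=A/r\ \text{ on } [-r,r]\times[-2,2],\qquad \Phi(1,x_i)=r^{D_i-1}(1,x_{i+1})\ \text{ for } i\ge1 .$$

*The support of $\Phi$, and its derivatives of each order, are bounded independently of $\psi$.*

*Proof.* Let $\nu_i\in\{0,1,\dots,\infty\}$ be the number of indices $i'>i$ with $D_{i'}=D_i$. Put $x_i=D_i^{-2}(1+2^{-\nu_i})$, which is $0$ if $D_i=\infty$. Fix a smooth function $b_1$ supported in $(-\frac14,\frac34)$ and equal to $1$ on $[0,\frac12]$. Fix a smooth function $b_2$ supported in $(\frac34,\frac54)$ with $b_2(1)=1$.

For each $j$ such that $2^j$ occurs among the $D_i$, write $\sigma=4^jx-1$ and define

$$\Gamma_j(x)=r^{2^j-1}\Big[b_1(\sigma)\,\big(1,\ 4^{-j}(1+2\sigma)\big)+b_2(\sigma)\,\big(1,\ x_{i(j)+1}\big)\Big].$$

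Here $i(j)$ is the last index with $D_i=2^j$. The second term is omitted if there is no last index.

Suppose $D_i=2^j$. If $\nu_i\ge1$, then at $x=x_i$ we have $\sigma\in[0,\frac12]$ and $x_{i+1}=4^{-j}(1+2\sigma)$. If $\nu_i=0$, then $\sigma=1$ and $i=i(j)$. In both cases $\Gamma_j(x_i)=r^{D_i-1}(1,x_{i+1})$.

The functions $\Gamma_j$ are supported in the disjoint intervals $4^{-j}(\frac34,\frac94)$. Their $k$-th derivatives are $O_k(4^{jk}r^{2^j})$, which is summable in $j$. Hence $\Gamma=\sum_j\Gamma_j$ is $C^\infty$ with bounds independent of $\psi$. Also $\Gamma(0)=0$, which is the required value when $D_i=\infty$.

Finally, fix an even bump function $b_3(s,x)$ that equals $1$ on $[-r,r]\times[-2,2]$ and vanishes for $|s|\ge1$. Fix a bump function $b_4$ supported in $(r,2)$ with $b_4(1)=1$. Then

$$\Phi(s,x)=b_3(s,x)\,(s,x)/r+b_4(s)\Gamma(x)-b_4(-s)\Gamma(-x)$$

has the stated properties. ∎

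We now disturb the timer by random contractions. Let $\xi_1,\xi_2,\dots$ be independent copies of a random nonnegative integer $\xi$, and set

$$A_0=(1,x_1),\qquad A_l=r^{\xi_l}\Phi(A_{l-1}). \tag{5}$$

Induction using Lemma 5 gives

$$A_l=r^{X_l}(1,x_{V_l+1}),\qquad X_l=\Sigma_{V_l}-l+\xi_1+\dots+\xi_l\in\{0,1,\dots,\infty\}, \tag{6}$$

where $V_l$ is the number of indices $0\le l'<l$ with $X_{l'}=0$. In particular, $\|A_l\|\le3r^{X_l}$.

**Lemma 6 (Disturbed Timer).** *For every $m\ge1$:*

1. *$\mathbb P(\xi\ge2)\cdot\mathbb E\sum_{l<m}\|A_l\|\le C\psi(m)$.*
2. *If $\xi_1+\dots+\xi_{4m}\le2m$, then $V_{4m}\ge\psi(m)/2$.*

*Proof.* If $X_l=0$ and $l<m$, then $\Sigma_{V_l}<m$, so $V_l<6\psi(m)$ by (4). Hence $V_m\le7\psi(m)$.

For $s\in\{r,\sqrt r\}$ let $g(s)=\mathbb E s^{\xi-1}$. When $X_l\ge1$ we have $X_{l+1}=X_l-1+\xi_{l+1}$. Therefore

$$(g(s)-1)\ \mathbb E\sum_{l<m}\mathbf 1\{X_l\ge1\}s^{X_l}=\mathbb E\sum_{l<m}\mathbf 1\{X_l\ge1\}\big(s^{X_{l+1}}-s^{X_l}\big).$$

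On each maximal run of indices with $X_l\ge1$, the sum on the right telescopes to a number in $[-1,1]$. There are at most $V_m$ such runs, so the right side has absolute value at most $7\psi(m)$. Moreover,

$$(g(r)-1)-2(g(\sqrt r)-1)=\mathbb E\big(r^{(\xi-1)/2}-1\big)^2\ge(1-\sqrt r)^2\,\mathbb P(\xi\ge2).$$

For one of the two values of $s$, it follows that $|g(s)-1|\ge\frac13(1-\sqrt r)^2\mathbb P(\xi\ge2)$. Since $r^{X_l}\le s^{X_l}$, this bounds the contribution of the indices with $X_l\ge1$. The other indices contribute at most $3V_m$. This proves the first claim.

For the second, $X_{4m}\ge0$ and (4) give $\Sigma_{V_{4m}}\ge2m\ge\Sigma_{\lfloor\psi(m)\rfloor}$. Thus $V_{4m}\ge\lfloor\psi(m)\rfloor\ge\psi(m)/2$. ∎

The first claim makes no assumption on the mean of $\xi$. This will allow us to control every dataset.

### 2.2 The Register

Let $Z=\{0,1,2\}$. We call $0$ and $1$ *bits*, and $2$ the *outlier*. Put $z_t=0$ for $t\le0$.

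Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\omega=e^{\mathrm i\pi/4}$. Let $\Pi_k$ be the orthogonal projection onto the real plane $\omega^k\mathbb R^2$. Thus

$$\Pi_k(\omega^\ell A)=\cos\big((k-\ell)\pi/4\big)\,\omega^kA\qquad(A\in\mathbb R^2).$$

Fix a bump function $b$ on $\mathbb R^2$ with $b(0)=1$, and define

$$\chi(q_R+\mathrm iq_I)=\delta\,b(q_R)\,\langle q_R,\Phi(q_I/h)\rangle,\qquad h=\theta r^4/4,\qquad \delta=r^{-2}\lambda^{8-2L}.$$

Since $\lambda>1$, we can fix an integer $L\ge5$, independent of $\psi$, so large that $\|\nabla^2\chi\|\le a/4$ everywhere. Note that $\nabla\chi(\mathrm iq_I)=\delta\Phi(q_I/h)$.

A *marker* is an occurrence of the word $1^L0^L$ in the sequence of examples. Two markers cannot overlap. A time $t$ is an *epoch* if $z_t=2$ or if a marker ends at $t$. The *age* of $t$ is $t-\tau$, where $\tau$ is the last epoch strictly before $t$. It is $\infty$ if there is no such epoch. A marker always ends at age at least $2L$.

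For fair independent bits, the waiting time $k$ for a marker has a finite mean $\bar k$. Fix $K>2L$ so large that

$$\mathbb E(k-K+1)_+\le\tfrac18. \tag{7}$$

The *phase* of an epoch is $\ell=0$ for an outlier, and $\ell=\min\{k,K\}$ for a marker ending at age $k$.

We now define $u_t\in\mathbb C^2$ and $q_t=(1+\theta)u_t-\theta u_{t-1}$, starting from $u_0=u_{-1}=0$. If $z_t=2$, set $u_t=A_0$. Otherwise apply the following rule to $q=q_{t-1}$.

| Age $k$ of $t$ | $u_t$ | Purpose |
|---|---|---|
| $1,3,5,7$ | $0$ | separate the stages |
| $2$ | $a\Pi_{\ell'}q$ | realign |
| $4$ | $c_\ell\Pi_2q$ | realign |
| $6$ | $\frac a2q+\nabla\chi(q)$ | apply $\Phi$ |
| $8\le k\le2L$ | $a\Pi_kq$ | amplify |
| $2L<k<K$ | $\frac a\lambda\Pi_kq$ | hold |
| $K$ | $\frac a2\Pi_Kq$ | stop turning |
| $K<k\le\infty$ | $a\Pi_Kq$ | decay |

Here $\ell$ is the phase of the last epoch. We take $\ell'=\ell$ for odd $\ell$ and $\ell'=1$ for even $\ell$. The constants $c_\ell\in(0,a]$ are fixed in the next proof.

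We say that an epoch $\tau$ of phase $\ell$ has *content* $A\in\mathbb R^2$ if

$$u_\tau=\pm\omega^\ell A\quad(\ell<K),\qquad u_\tau=\pm\omega^KA/\sqrt2\quad(\ell=K).$$

An outlier has content $A_0$.

**Lemma 7 (Register Dynamics).** *Let $\tau$ be an epoch with content $A$. Suppose that $t=\tau+k$ has age $k$ and that $z_t\ne2$. Then:*

1. *$\|u_t\|\le C_0r^k\|u_\tau\|$ for a constant $C_0\ge1$.*
2. *If $t$ is an epoch, it has content $A^+=r^{(k-K+1)_+}\Phi(A)$, and $\|q_t\|\ge\|A^+\|/3$.*

*Proof.* We use (3) throughout. After a step that outputs $0$, the next input is $-\theta$ times the output before it. Hence

$$u_{\tau+2}=-r^2\Pi_{\ell'}u_\tau,\qquad u_{\tau+4}=c_\ell\theta r^2\,\Pi_2\Pi_{\ell'}u_\tau .$$

Each projection loses a factor of at most $\sqrt2$. With $c_\ell=a$, the vector $u_{\tau+4}$ would therefore be $\pm\mathrm iA$ times a number that depends only on $\ell$ and is at least $r^4/(2\sqrt2)$. We choose $c_\ell\le a$ so that $u_{\tau+4}=\pm\mathrm ir^4A/4$.

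The input at age $6$ is then $\pm\mathrm ihA$. Since $\Phi$ is odd, the real part of $u_{\tau+6}$ is $\pm\delta\Phi(A)$. Consequently $u_{\tau+8}=\pm r^2\delta\,\Phi(A)$.

For $k\ge8$ write $u_{\tau+k}=\omega^{\min\{k,K\}}Y_k$ with $Y_k\in\mathbb R^2$. For $9\le k\le K$, the vector $u_{\tau+k-2}$ is orthogonal to $\omega^k\mathbb R^2$. Thus

$$a\Pi_kq_{\tau+k-1}=2r\,\Pi_ku_{\tau+k-1}=\lambda\,\omega^kY_{k-1}.$$

By the choice of $\delta$, we get $Y_k=\pm\Phi(A)$ for $2L\le k<K$. We also get $Y_K=rY_{K-1}/\sqrt2$. Next,

$$Y_{K+1}=2rY_K-r^2Y_{K-1}/\sqrt2=rY_K .$$

For $k>K$ the recursion is $Y_{k+1}=2rY_k-r^2Y_{k-1}$, so $Y_{k+1}=rY_k$ by induction. This proves the formula for $A^+$. The first claim follows from the same formulas and $\|\Phi(A)\|\le C\|A\|$.

It remains to bound $q_t$ at an epoch. If $2L\le k\le K$, then $u_t$ is at distance $\|u_t\|/\sqrt2$ from the plane $\omega^{k-1}\mathbb R^2$, which contains $u_{t-1}$. If $k>K$, then $q_t=(1+\theta-\theta/r)u_t=\frac{1+\theta}2u_t$. In both cases $\|q_t\|\ge\|u_t\|/2\ge\|A^+\|/3$. ∎

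We will use three consequences of the rule and of Lemma 7.

* **Reset.** Before the first outlier, $u_t=0$. If $z_\tau=2$, then $u_t$ for $t\ge\tau$ depends only on $z_{\tau+1},\dots,z_t$.
* **Timer.** From one outlier until the next, the contents of successive epochs follow (5) with $\xi_l=(k_l-K+1)_+$, where $k_l$ are the gaps between epochs. In particular, $\|q_t\|\le9C_0$ at all times.
* **Finite memory.** Let $M=2(K+L)$. When $z_t\ne2$, the rule is determined by the word $W=(z_{t-1},\dots,z_{t-M})$. It has the form $u_t=H_Wq_{t-1}$ with $0\preceq H_W\preceq aI$, plus the term $\nabla\chi(q_{t-1})$ at age $6$.

### 2.3 The Record

For $0<\alpha\le\frac16$, let $\zeta_t$ be the iterate $w_t$ of (2) for the scalar function $\phi(\zeta,z)=\frac\alpha2\zeta^2+z\zeta$. Let $B$ be the backward shift on sequences, and put $N=(1+\theta)-\theta B$. Then $\zeta=N(\alpha B\zeta+z)$, so

$$\zeta=\sum_{j\ge1}\alpha^{j-1}B^{j-1}N^jz. \tag{8}$$

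The coefficients of $N^j$ have absolute sum at most $3^j$. Hence (8) is a linear filter with absolutely summable coefficients.

For $W\in Z^M$, let $I_W$ be the bounded set of all values of $\zeta_t$, over all times and sequences with $(z_t,\dots,z_{t-M+1})=W$.

**Lemma 8 (Readability).** *There are $\alpha\in(0,\frac16]$ and $\Delta>0$ such that the sets $I_W$ are at mutual distance at least $5\Delta$.*

*Proof.* Take two histories with different words, and let $d_0,d_1,\dots\in\{0,\pm1,\pm2\}$ be their differences at lags $0,1,\dots$. Let $(d_{2j-2},d_{2j-1})$ be the first nonzero pair, so that $j\le M/2$.

The polynomial $B^{i-1}N^i$ has degree $2i-1$. The terms of (8) before the $j$-th therefore agree for the two histories. The $j$-th terms differ by

$$(-\alpha\theta)^{j-1}\big[j(1+\theta)d_{2j-2}-\theta d_{2j-1}\big].$$

The bracket has absolute value at least $1-\theta$ if $d_{2j-2}\ne0$, and at least $\theta$ otherwise. The later terms differ by at most $4\cdot3^{j+1}\alpha^j$ in total. For small $\alpha$, this is at most half of the $j$-th difference for every $j\le M/2$. ∎

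### 2.4 The Loss

**Theorem 9 (Realization by a Smooth Loss).** *There is a constant $\eta>0$ with the following property. For every $R>0$ there is a $C^\infty$ loss on $\mathbb R\times\mathbb C^2\times\mathbb R=\mathbb R^6$, with $Z=\{0,1,2\}$, on which the iterates of NAG are*

$$w_t=(\zeta_t,\ \eta q_t,\ y_t),\qquad y_t=R\big[(1+\theta)\mathbf 1\{z_t=2\}-\theta\,\mathbf 1\{z_{t-1}=2\}\big].$$

*The function $f(\cdot,0)$ does not depend on $R$. Its partial gradient in the last five coordinates vanishes at every point $(\zeta_t,0,0)$.*

*Proof.* Choose $Q\ge9C_0$ so that $\chi$ is supported in the ball of radius $Q$. On the disjoint open sets

$$O_W=\{(\zeta,q):\operatorname{dist}(\zeta,I_W)<2\Delta,\ \|q\|<2Q\eta\}$$

prescribe the function $\frac\alpha2\zeta^2+\frac12\langle q,H_Wq\rangle$ together with its gradient.

We check the interpolation inequality (12) of Appendix A. For two points in one $O_W$ it holds because the prescribed quadratic is convex and $a$-smooth. For points in different sets, the left side minus the right side is at least

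$$\tfrac\alpha2(1-\alpha/a)\Delta^2-O(Q^2\eta^2).$$

This is positive for small $\eta$. By Lemma 14, the data extend to a convex, $a$-smooth function on $\mathbb R^5$.

Convolve this extension with an even $C^\infty$ probability density supported in a ball of radius less than $\min\{\Delta,Q\eta\}$. The result $\tilde\phi$ is convex, $a$-smooth and $C^\infty$. Such a convolution preserves affine maps. Hence $\nabla\tilde\phi=(\alpha\zeta,H_Wq)$ on a neighborhood of $\{\operatorname{dist}(\zeta,I_W)\le\Delta,\ \|q\|\le Q\eta\}$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near the sets $I_W$ whose words give age $6$, and supported within distance $\Delta$ of them. Put

$$\phi_0(\zeta,q)=\tilde\phi(\zeta,q)+\eta^2\vartheta(\zeta)\chi(q/\eta).$$

On the support of the added term, $\nabla^2\tilde\phi=\operatorname{diag}(\alpha,\frac a2I)$. That term changes the $q$-block of the Hessian by at most $a/4$, and the other entries by $O(\eta)$. For small $\eta$, the function $\phi_0$ is therefore convex and $a$-smooth.

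For $w=(\zeta,q,y)$ define

$$\phi(w,z)=\phi_0(\zeta,q)+z\zeta\quad(z=0,1),\qquad \phi(w,2)=\tfrac\alpha2\zeta^2+2\zeta+\eta\langle A_0,q\rangle+Ry,$$

and let $f=\beta(\frac12\|w\|^2-\phi)$. Each $f(\cdot,z)$ is $\gamma$-strongly convex and $\beta$-smooth.

Suppose $w_{t-1}$ has the stated form. Then $\zeta_{t-1}\in I_W$ for $W=(z_{t-1},\dots,z_{t-M})$, and $\|q_{t-1}\|\le Q$. Hence

$$v_t=\nabla\phi(w_{t-1},z_t)=\big(\alpha\zeta_{t-1}+z_t,\ \eta u_t,\ R\,\mathbf 1\{z_t=2\}\big).$$

The formula for $w_t$ follows by induction, and it shows that the iterates are bounded. The last assertion follows from $\nabla\chi(0)=0$. ∎

## 3 Uniform Stability of NAG via the Constructed Loss

We first measure the response to one outlier. Suppose it is followed by independent bits, each equal to $1$ with probability $p$. Let $U_k$ be the norm of $u$ after $k$ of these bits. Let $\bar U_k(p)$ be the largest of $\mathbb EU_k$ and the expectations obtained by fixing one of the $k$ bits to a given value.

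Call a time *awake* if it is an epoch, at or after an outlier, at which $X_l=0$ in (6). An outlier is itself awake, and the content at an awake time has norm at least $1$.

**Lemma 10 (Response to One Outlier).** *For every $m\ge1$:*

1. *$\sum_{k<m}\bar U_k(p)\le C\psi(m)$ for every $p\in[0,1]$.*
2. *For $p=\frac12$, the expected number of awake times $0\le k<m$ is at least $c\psi(m)$.*

*Proof.* Fix $p_0\in(0,\frac12)$ with $r(1+C_0p_0)<1$. We prove the first claim by cases.

**Case $p_0\le p\le1-p_0$.** Conditioning on one bit increases the expectation by a factor of at most $1/p_0$. Hence $\bar U_k(p)\le\mathbb EU_k/p_0$. By Lemma 7,

$$\sum_{k<m}U_k\le\frac{C_0}{1-r}\sum_{l<m}\|A_l\|.$$

The gaps between epochs are independent and identically distributed, because markers do not overlap. A run of $K$ zeros contains no marker, so $\mathbb P(\xi\ge2)\ge p_0^K$. Lemma 6 gives the claim.

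**Case $\min\{p,1-p\}<p_0$.** Let $J$ be the number of markers among the $k$ bits. Lemma 7 gives $U_k\le3C_0^{J+1}r^k$. Markers at any $s$ specified positions occur together with probability at most $p_0^s$, since they are either disjoint or incompatible. Expanding the product gives

$$\mathbb E\,C_0^J=\mathbb E\prod_{t=1}^k\big(1+(C_0-1)\mathbf 1\{\text{a marker ends at }t\}\big)\le(1+C_0p_0)^k.$$

Overwriting one bit creates at most one marker. Thus $\bar U_k(p)\le3C_0^2[r(1+C_0p_0)]^k$, which is summable.

For the second claim, put $m'=\lfloor m/(16\bar k)\rfloor$. If $m'=0$, then $\psi(m)\le16\bar k$, and the awake time $k=0$ suffices. Otherwise, Markov's inequality and (7) show that, with probability at least $\frac12$, the first $4m'$ gaps sum to at most $m$ and $\xi_1+\dots+\xi_{4m'}\le2m'$. On this event, Lemma 6 gives at least $\psi(m')/2\ge\psi(m)/(64\bar k)$ awake times before $m$. ∎

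We can now prove the main result.

**Theorem 11 (Every Profile Is Attained).** *Let $\kappa>6+4\sqrt2$. There are constants $c,C>0$, depending only on $\gamma$ and $\beta$, with the following property. For every profile $\psi$ there is a $C^\infty$ loss on $\mathbb R^6$ with $|Z|=3$ such that*

$$c\,\frac{\psi(\min\{n,T\})}{n}\ \le\ \bar\epsilon(n,T)\ \le\ \epsilon(n,T)\ \le\ C\,\frac{\psi(\min\{n,T\})}{n}\qquad\text{for all } n,T\ge1 .$$

*Proof.* We use the loss of Theorem 9, and write $m=\min\{n,T\}$. Let $S$ and $S'$ differ only at index $j$.

At each step the two runs see different examples with probability at most $1/n$. By (8), $\mathbb E|\zeta_T-\zeta_T'|\le C/n$. Hence there is a constant $C_1$, independent of $R$, such that

$$\mathbb E\,\big|f((\zeta_T,0,0),0)-f((\zeta_T',0,0),0)\big|\le C_1/n. \tag{9}$$

Fix $R$ by $\gamma R^2/2=C_1+\gamma\eta^2/18$. We also have $\mathbb E|y_T-y_T'|\le3R/n$.

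*Upper bound.* The loss is $G$-Lipschitz on the ball containing the iterates, and $q_T=(1+\theta)u_T-\theta u_{T-1}$. It therefore suffices to prove $\mathbb E\|u_T-u_T'\|\le C\psi(m)/n$ for every $T$.

Let $\mathcal E$ be the event that $j$ is drawn by time $T$, and that no outlier shared by $S$ and $S'$ is drawn between the last draw of $j$ and time $T$. Outside $\mathcal E$, the reset property gives $u_T=u_T'$. So

$$\mathbb E\|u_T-u_T'\|\le\mathbb E\big[\|u_T\|\mathbf 1_{\mathcal E}\big]+\mathbb E\big[\|u_T'\|\mathbf 1_{\mathcal E}\big].$$

By symmetry we need only bound the first term.

Let $\mu$ be the fraction of outliers in $S$, and let $p$ be the fraction of ones among its bits (arbitrary if there are no bits). If $\mu=0$, then $u_T=0$. We may therefore assume $\mu\ge1/n$. We decompose according to the time $T-k$ of the last outlier in the run on $S$. If there is no such time, then $u_T=0$.

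**Case $S_j=2$.** On $\mathcal E$, the last outlier was drawn at index $j$. Hence

$$\mathbb E\big[\|u_T\|\mathbf 1_{\mathcal E}\big]\le\frac1n\sum_{k<T}(1-\mu)^k\,\bar U_k(p).$$

**Case $S_j\ne2$.** On $\mathcal E$, the index $j$ is drawn at one of the $k$ later steps. A union bound over these steps gives

$$\mathbb E\big[\|u_T\|\mathbf 1_{\mathcal E}\big]\le\frac1n\sum_{1\le k<T}k\mu(1-\mu)^{k-1}\,\bar U_k(p).$$

Both $(1-\mu)^k$ and $k\mu(1-\mu)^{k-1}$ are at most $2e^{-\mu k/2}\le2e^{-k/(2n)}$. If $T\le n$, Lemma 10 bounds either sum by $C\psi(T)$. If $T>n$, we split the sum into blocks of length $n$ and use $\psi(ln)\le l\psi(n)$. The sum is then at most

$$C\sum_{l\ge1}e^{-(l-1)/2}\psi(ln)\le C'\psi(n).$$

This proves the upper bound.

*Lower bound.* Let $S$ begin with $\lfloor(n-1)/2\rfloor$ zeros and equally many ones. Call these entries *balanced*. Let the remaining one or two entries be zeros. Obtain $S'$ by changing the last entry to the outlier.

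The run on $S$ never sees an outlier, so $w_T=(\zeta_T,0,0)$. Strong convexity and the last assertion of Theorem 9 give

$$f(w_T',0)\ge f((\zeta_T',0,0),0)+\frac\gamma2\big(\eta^2\|q_T'\|^2+(y_T')^2\big).$$

With probability $1/n$ we have $z_T'=2$, and then $y_T'\ge R$. If $T$ is awake and $z_T'\ne2$, then $\|q_T'\|\ge\frac13$ by Lemma 7. By (9) and the choice of $R$,

$$\mathbb E\big[f(w_T',0)-f(w_T,0)\big]\ge\frac{\gamma\eta^2}{18}\,\mathbb P(T\text{ is awake in the run on }S').$$

This probability is at least $1/n$, which suffices for $n\le2$. For $n\ge3$ and $0\le k<m$, consider the event that the outlier is drawn at time $T-k$ and is followed by $k$ balanced draws. These events are disjoint. Each has probability at least $\frac1n(1-\frac2n)^n\ge\frac1{27n}$. Given any one of them, the $k$ bits are independent and fair. By Lemma 10, $T$ is awake with probability at least $c\psi(m)/(27n)$. ∎

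**Remark.** Write $\asymp$ for equality up to constant factors. For $\psi(m)=\sqrt m$, Theorem 11 gives

$$\epsilon(n,T)\asymp\frac{\sqrt{\min\{n,T\}}}{n}\asymp\frac1{\sqrt n}\sqrt{1-\Big(1-\frac1n\Big)^T}.$$

This is the expression of Li and Daescu with $\rho=1/n$, so their law is the exact order for some loss. However, $\psi(m)=m^{3/4}$ gives $\epsilon(n)\asymp n^{-1/4}$. The $O(n^{-1/2})$ bound of their Theorem 15 therefore fails for general smooth, strongly convex losses when $\kappa>\kappa_*$, with the gradient bound read as in Definition 2. Their proof assumes a one-step Lyapunov contraction, which cannot hold for all losses in this range.

The profiles account for all possible decay rates. In the next statement, constants may depend on the loss and on the sequence.

**Corollary 12 (Classification of Rates).** *Let $\kappa>\kappa_*$, and let $(e_n)$ be positive and nonincreasing. There is a loss with $\epsilon(n)\asymp e_n$ if and only if, for some $C$,*

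$$ne_n\le C\,n'e_{n'}\qquad\text{for all } n\le n'. \tag{10}$$

*When such a loss exists, it can be taken to be $C^\infty$ on $\mathbb R^6$ with $|Z|=3$.*

*Proof.* Assume (10), and put $\psi(n)=\max_{k\le n}ke_k/e_1$. This function is nondecreasing, with $\psi(1)=1$ and

$$\frac{\psi(n+1)}{n+1}=\max\Big\{\frac{\psi(n)}{n+1},\frac{e_{n+1}}{e_1}\Big\}\le\frac{\psi(n)}n .$$

So $\psi$ is a profile, and $\psi(n)\asymp ne_n$ by (10). Theorem 11 supplies the loss.

Conversely, repeat each entry of two neighboring datasets $k$ times. This does not change the joint law of the two runs. The enlarged datasets differ in at most $k$ entries, and changing these one at a time gives $\epsilon(n)\le k\,\epsilon(kn)$. If $\epsilon(n)\asymp e_n$, then the choice $k=\lceil n'/n\rceil$ gives $ne_n\le Ckn\,e_{kn}\le2Cn'e_{n'}$. ∎

**Remark.** A loss need not have a stability exponent at all. Let $\psi$ alternate between rapidly lengthening intervals on which $\psi(m)$ is constant and on which $\psi(m)/m$ is constant. Then $\log(1/\epsilon(n))/\log n$ has lower limit $0$ and upper limit $1$.

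## 4 A Lyapunov Certificate for Sharpness of the Threshold

It remains to show that the hypothesis on $\kappa$ cannot be weakened. The certificate below is an explicit instance of the sector analysis of Lessard, Recht and Packard (2016), and we claim no novelty for it. We combine it with the coupling argument of Hardt, Recht and Singer.

**Theorem 13 (Sharpness).** *If $\kappa<\kappa_*$, every loss satisfies*

$$\epsilon(n)\le\frac{3\sqrt2\,G^2}{\beta(1-\lambda)\,n}.$$

*If $\kappa=\kappa_*$, every loss satisfies $\epsilon(n)\to0$. Thus every profile is attained if and only if $\kappa>\kappa_*$.*

*Proof.* Let $d_t=v_t-v_t'$ and $\mathcal V_t=\|d_t\|^2+2\|d_t-rd_{t-1}\|^2$. Expanding both sides verifies the identity

$$\lambda^2\mathcal V_t-\mathcal V_{t+1}=\|d_{t+1}-2rd_t+2r^2d_{t-1}\|^2+4\langle d_{t+1},\,2rd_t-r^2d_{t-1}-d_{t+1}\rangle. \tag{11}$$

**Case $i_{t+1}\ne j$.** By (3), $2rd_t-r^2d_{t-1}=a(w_t-w_t')$. The last term of (11) is then nonnegative by (1). Hence $\sqrt{\mathcal V_{t+1}}\le\lambda\sqrt{\mathcal V_t}$.

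**Case $i_{t+1}=j$.** Compared with using the same example in both runs, $d_{t+1}$ changes by a vector of norm at most $2G/\beta$. Since $\sqrt{\mathcal V}$ is a norm, $\sqrt{\mathcal V_{t+1}}\le\lambda\sqrt{\mathcal V_t}+2\sqrt3\,G/\beta$.

For $\lambda<1$, averaging the two cases gives $\mathbb E\sqrt{\mathcal V_T}\le2\sqrt3\,G/(\beta(1-\lambda)n)$. Also

$$\|w_T-w_T'\|=\tfrac{1+\theta}2\,\|d_T+(d_T-rd_{T-1})\|\le\sqrt{3\mathcal V_T/2}.$$

The first claim follows by $G$-Lipschitz continuity.

Now let $\lambda=1$. We use the standard convergence bound for deterministic NAG, in the Lyapunov form that allows any initial state (Hu and Lessard, 2017). It implies that $k$ steps on one function, from a bounded set of states, bring $v$ within $O(r^{k/2})$ of the minimizer.

Fix $k$ and $l$, and let $n\ge2$. Except with probability $kl/n$, the index $j$ is not drawn in the last $kl$ steps. If $T\le kl$, the runs then coincide. Otherwise divide these steps into $l$ blocks of length $k$. Some example occupies at least $n/(2|Z|)$ indices other than $j$. Except with probability $(1-(2|Z|)^{-k})^l$, some block uses only that example. After such a block $\sqrt{\mathcal V}=O(r^{k/2})$, and later shared steps do not increase it. Therefore

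$$\epsilon(n)=O\Big(kl/n+\big(1-(2|Z|)^{-k}\big)^l+r^{k/2}\Big),$$

with a constant depending on the loss. Letting $n$, then $l$, then $k$ tend to infinity proves the second claim. In particular, the profile $\psi(m)=m$ is not attained for any $\kappa\le\kappa_*$. ∎

## 5 Discussion

For $\kappa<6+4\sqrt2$, one quadratic certificate gives the rate $O(1/n)$ for every loss. For $\kappa>6+4\sqrt2$, a fixed $C^\infty$ loss can have any decay rate compatible with duplicating the data. This happens even though deterministic NAG converges geometrically on every example and on every empirical risk, and the exact minimizer is $O(1/n)$-stable. A strict contraction in any norm yields $O(1/n)$, as in Section 4. Such certificates therefore miss a whole range of losses on which the uniform stability still tends to zero.

Our losses are built for the purpose, and the ratio $C/c$ in Theorem 11 is very large. We do not claim that their mechanism explains the logistic regression experiments of Li and Daescu. We have not determined which rates occur at $\kappa=\kappa_*$. The timer uses a function that vanishes to infinite order, so the rates of real-analytic losses also remain open. Finally, the register uses the ability of NAG with step size $1/\beta$ to erase a vector in one step. Extending the classification to other methods in Lur'e form would require a replacement for that step.

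## Appendix A. Smooth Convex Interpolation

The following result is due to Taylor, Hendrickx and Glineur (2017) for finite sets. See Azagra and Mudarra (2017) for arbitrary sets. We include a proof of the case used above.

**Lemma 14.** *Let $E\subset\mathbb R^d$ be nonempty and bounded, and let $\varphi:E\to\mathbb R$ and $g:E\to\mathbb R^d$ be bounded. Suppose that for all $x,x'\in E$,*

$$\varphi(x')\ge\varphi(x)+\langle g(x),x'-x\rangle+\frac1{2a}\|g(x)-g(x')\|^2. \tag{12}$$

*Then some convex, $a$-smooth function on $\mathbb R^d$ has value $\varphi$ and gradient $g$ on $E$.*

*Proof.* The function

$$F(s)=\sup_{x'\in E}\Big\{\langle x',s\rangle-\varphi(x')+\frac1{2a}\|s-g(x')\|^2\Big\}$$

is finite and $\frac1a$-strongly convex. Its conjugate $F^*$ is therefore convex and $a$-smooth. For $x\in E$ we have $F(s)\ge\langle x,s\rangle-\varphi(x)$ for all $s$. By (12), equality holds at $s=g(x)$. Hence $F^*(x)=\varphi(x)$ and $\nabla F^*(x)=g(x)$. ∎

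## References

M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *Journal of Mathematical Analysis and Applications*, 446, 2017.

J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26, 1977.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

M. Gharaei and A. J. Homburg. Random interval diffeomorphisms. arXiv:1611.07248, 2016.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

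B. Hu and L. Lessard. Dissipativity theory for Nesterov's accelerated method. *ICML*, 2017.

Y. Lei, Z. Wang and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

D. Li and D. Daescu. A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488, 2026.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

N. Platt, E. A. Spiegel and C. Tresser. On-off intermittency: A mechanism for bursting. *Physical Review Letters*, 70, 1993.

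A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.
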